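# On the Equivalence Classes of Relational Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence tests can orient more causal dependencies in relational data than in propositional data. We ask what kind of information this surplus is, and show that it is, with one exception, exactly the kind that experiments supply. The Markov equivalence classes of relational causal models (RCMs) over an entity-relationship diagram are all interventional Markov equivalence classes if and only if the diagram has no cycle of one-to-one links. Conversely, a single link of cardinality *many* suffices to produce every interventional class. In the exceptional case, a class need not be described by any partially directed graph. We nevertheless count and uniformly sample equivalent RCMs in polynomial time for every fixed diagram and hop bound. All results hold under both bridge burning and path semantics.

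## Introduction

Causal discovery returns a class of models, and what can be done with the output depends on the shape of that class. A Markov equivalence class of directed acyclic graphs (DAGs) is described by a chain graph with chordal components (Andersson, Madigan, and Perlman 1997). This shape survives experiments (Hauser and Bühlmann 2012) and tiered background knowledge (Bang and Didelez 2023), and it allows the class to be counted in polynomial time. Arbitrary background knowledge destroys the shape and makes counting #P-hard (Wienöbst, Bannach, and Liśkiewicz 2023).

Relational causal models (Maier et al. 2010) offer another source of orientations, which the RCD algorithm exploits through abstract ground graphs (Maier et al. 2013). Lee and Honavar (2016a) showed that these graphs miss some unshielded triples. Their algorithm, RCD-Light, collects triples from an *unrolled graph* and moves them to the *class dependency graph*. There it treats the relational surplus as general background knowledge and applies the four rules of Meek (1995). Lee and Honavar (2016b) then characterized, under path semantics, when two RCMs are equivalent over all skeletons. Their description consists of oriented edges and non-colliders, some of which may be shielded.

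These results do not say which background knowledge relational structure can produce. The closest statement is due to Maier et al. (2013, Lemma 1 and Theorem 2), who argued that RCD leaves an abstract ground graph with a chordal undirected part and no induced $X\to Y-Z$. That argument does not cover the missed triples, and Lee and Honavar (2016a) questioned its treatment of acyclicity.

We answer the question for equivalence over all skeletons. Our contributions are: (i) a trichotomy of entity-relationship diagrams, which determines when relational equivalence classes are exactly the interventional ones; (ii) a proof that three orientation rules are complete in the absence of one-to-one cycles, and for the unrolled graph of any schema; and (iii) an algorithm that counts and samples equivalent RCMs on every diagram, including those whose classes are not interventional.

## Preliminaries

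We use the framework of Maier et al. (2013) and Lee and Honavar (2016a). A *diagram* is a connected bipartite graph on entity classes and relationship classes, together called item classes. Its edges are *links*, each of cardinality one or many, and every relationship class has at least two links. A *schema* adds $n$ attribute classes, each $X$ belonging to an item class $I_X$.

A *skeleton* is a finite graph of items, labeled by item classes, whose edges follow links. A relationship item has exactly one neighbor along each link of its class. An entity item has at most one neighbor along a link of cardinality one.

A *relational path* $P$ is a walk in the diagram that contains no $[E,R,E]$, and contains $[R,E,R]$ only if that link is many. Its steps are *hops* and its reverse is $\tilde P$. The terminal set $P|_i$ of an item $i$ has two definitions in the literature, and we fix either one.

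- Under *path semantics*, it consists of the ends of the simple paths from $i$ with class sequence $P$.
- Under *bridge burning semantics*, it is the last of the levels $L_1=\{i\},L_2,\dots,L_{|P|}$. Here $L_t$ consists of the neighbors of $L_{t-1}$ that have class $P_t$ and lie in no earlier level.

An RCM $\mathcal M$ is a finite set of dependencies $P.X\to[I_Y].Y$, where $P$ runs from $I_Y$ to $I_X$. Its class dependency graph $G$ has an edge $X\to Y$ whenever there is such a dependency, and must be acyclic. Its *ground graph* on a skeleton has an edge $j.X\to i.Y$ whenever $j\in P|_i$ for such a dependency. The *pattern* of a DAG consists of its adjacencies and unshielded colliders. Two DAGs have the same *d*-separations if and only if they have the same pattern (Verma and Pearl 1991).

**Definition 1.** Two RCMs on a schema are *equivalent* if their ground graphs have the same pattern on every skeleton.

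**Definition 2.** A relational path, or a cycle of the diagram, is *one-to-one* if all its links have cardinality one. An edge of $G$ is *one-to-one* if it carries a single dependency and the path of that dependency is one-to-one.

A cycle that passes through a binary many-to-one relationship is thus not one-to-one.

**Definition 3.** For a partition $\mathcal P$ of the vertices of $G$, the *interventional class* $[G]_{\mathcal P}$ consists of the DAGs that have the pattern of $G$ and agree with $G$ on all edges between different parts.

By Hauser and Bühlmann (2012, Theorem 10), these are exactly the sets of DAGs left indistinguishable by observation together with a family of experiments. Two vertices share a part when they belong to the same intervention targets.

An orientation is *moral* if it is acyclic and has no unshielded collider. We use three standard facts.

- **(F1)** Suppose that a finite DAG is connected by edges each of which is reversed in some DAG with the same pattern. Then it is moral. This holds because essential graphs are chain graphs (Andersson, Madigan, and Perlman 1997).
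- **(F2)** A connected moral DAG, finite or not, has at most one source. Indeed, a shortest path between two sources would contain an unshielded collider.
- **(F3)** A finite graph has a moral orientation if and only if it is chordal. It then has one that starts with any prescribed ordered clique. A connected chordal graph on $n$ vertices has at most $n$ maximal cliques and at most $n$ minimal separators, and they can be listed in polynomial time (see Blair and Peyton 1993).

## Groundings of a Class Dependency Graph

We first set relational paths aside and study a graph whose edges must be oriented class by class.

**Definition 4.** A *grounding* of $G$ is an undirected, possibly infinite graph $\Gamma$ whose vertices are partitioned into non-empty *fibers*, one over each vertex of $G$. No edge lies within a fiber. Two fibers are joined by some edge exactly when their classes are adjacent in $G$.

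An acyclic reorientation $H$ of $G$ induces an acyclic orientation $\Gamma^H$ of $\Gamma$. Let $\mathcal C(\Gamma)$ be the set of those $H$ for which $\Gamma^H$ has the pattern of $\Gamma^G$. Call $\langle X,Y,Z\rangle$, where $X=Z$ is allowed, *open* if some unshielded triple of $\Gamma$ lies over it. Then $H\in\mathcal C(\Gamma)$ if and only if $H$ and $G$ agree on which open triples are colliders.

An edge of $G$ is *matched* if the edges over it form a perfect matching of the two fibers. It is *forked* if two of them share an end. We call $\Gamma$ *regular* if every edge of $G$ is matched or forked.

An edge of $G$ is *reversible* if some member of $\mathcal C(\Gamma)$ reverses it. The reversible edges divide the vertices of $G$ into connected *components*. The edges over them divide the vertices of $\Gamma$ into connected *sheets*. Parents are taken in $G$ or $\Gamma^G$ unless stated otherwise.

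**Lemma 1 (Sheets).** *Let $\Gamma$ be regular and let $T$ be a sheet over a component $K$.*

1. *A vertex outside $T$ that is a parent of one vertex of $T$ is a parent of all of them.*
2. *No edge joins two different sheets over $K$.*
3. *$T$ induces a copy of $G[K]$, and $G[K]$ is moral.*

*Proof.* Two edges over $X-Y$ that share an end form an unshielded triple, which is a collider for exactly one direction of $X-Y$. So forked edges are irreversible, and reversible edges are matched. Hence $T$ meets all fibers over $K$ in sets of the same cardinality $d\ge1$.

For (1), let $z\to x$ with $z\notin T$ and $x\in T$, and let $x-y$ lie over a reversible edge. Edges between $z$ and $T$ lie over irreversible edges. Choose $H,H'\in\mathcal C(\Gamma)$ that give $x\to y$ and $y\to x$, respectively. The triple $\langle z,x,y\rangle$ is a collider only under $H'$, so it is shielded. Acyclicity gives $z\to y$ under $H$, and therefore under $G$. Since $T$ is connected by edges such as $x-y$, (1) follows.

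Next, $\Gamma^G[T]$ is moral. Any three of its vertices lie in a finite subset of $T$ that is connected by edges over reversible edges. The members of $\mathcal C(\Gamma)$ induce DAGs with a common pattern on this subset, so (F1) applies.

Let $X$ be a source of $G[K]$. The $d$ vertices of $T$ over $X$ are sources of $\Gamma^G[T]$, so $d=1$ by (F2). The same holds for every sheet over $K$.

For (2), suppose that $x\to y$ joins two sheets over $K$. By (1), $x$ is a parent of every vertex in the sheet of $y$. One of these vertices lies in the fiber of $x$, which is impossible.

By (2) and $d=1$, no edge of $G[K]$ is forked. So each is matched and appears in every sheet over $K$. This proves (3). ∎

Part (1) implies that all vertices of $K$ have the same parents outside $K$. We denote this set by $\mathrm{Pa}(K)$.

**Proposition 1.** *Let $\Gamma$ be regular and let $\mathcal K$ be the partition into components. Then $\mathcal C(\Gamma)=[G]_{\mathcal K}$. Its members are obtained by keeping the edges between components and choosing a moral orientation of each component independently.*

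*Proof.* Suppose that there were a directed cycle of components. Each of its edges has a tail that is a parent of the entire next component, so the tails would form a directed cycle in $G$. Hence any $H$ that agrees with $G$ between components and is acyclic within them is acyclic.

Take such an $H$, a collider $u\to v\leftarrow w$ of $\Gamma^H$, and the sheet $T$ of $v$, which lies over some $K$. Lemma 1 gives three cases.

- If $u,w\notin T$, the collider is present for every such $H$, including $G$.
- If exactly one of $u,w$ is in $T$, the collider is shielded.
- If $u,w\in T$, it is a copy of a collider of $H[K]$, and is shielded exactly when that collider is.

Since each $G[K]$ is moral, $H\in\mathcal C(\Gamma)$ if and only if each $H[K]$ is moral. The same three cases, with components in place of sheets, show that this is also the condition for $H\in[G]_{\mathcal K}$. Finally, every member of either set agrees with $G$ between components. ∎

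The components can be found by local rules. Begin by orienting the open colliders, and orient $Y\to X$ for each open non-collider $\langle X,Y,X\rangle$. These steps are collider detection and relational bivariate orientation (Maier et al. 2013). Then apply Meek's first three rules in the following form.

- **R1.** If $X\to Y$ and $\langle X,Y,Z\rangle$ is an open non-collider, orient $Y\to Z$.
- **R2.** If $X\to Y\to Z$ and $X-Z$, orient $X\to Z$.
- **R3.** If $W\to Y\leftarrow W'$, $Z-Y$, and $\langle W,Z,W'\rangle$ is an open non-collider, orient $Z\to Y$.

**Proposition 2.** *If $\Gamma$ is regular, this procedure orients exactly the irreversible edges.*

*Proof.* See the Appendix. ∎

## Equivalence Classes of an RCM

The ground graph on a given skeleton need not be regular, since an entity may lack a partner. We remove this obstacle by supplying the missing items.

### Completed Skeletons

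The *completion* of a skeleton is the union of an increasing sequence of skeletons, built in rounds. In each round, every entity item is brought up to one neighbor along each link of cardinality one, and to at least three along each many link. Each added relationship item gets new entity items as its other participants.

Let $\tau$ be the completion of a single entity item. It is a tree that contains every item class. Terminal sets and ground graphs are defined on completions as on skeletons.

**Lemma 2.**

1. *The ground graph at each stage of a completion is an induced subgraph of the ground graph on the completion.*
2. *In $\tau$, $j\in P|_i$ if and only if the simple path from $i$ to $j$ has class sequence $P$. All terminal sets in $\tau$ are non-empty.*
3. *If $P$ is one-to-one, each item $i$ of class $P_1$ in a completion starts exactly one walk with class sequence $P$. We have $j\in P|_i$ if and only if this walk is simple and ends at $j$, which holds if and only if $i\in\tilde P|_j$.*
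4. *On $\tau$, the one-to-one edges of $G$ are matched and all other edges are forked.*

*Proof.* (1) The items added after a given stage form trees, each attached to that stage by a single edge. A simple path cannot enter such a tree and return. A bridge burning traversal cannot return either, because it has already visited the point of attachment.

(2) In a tree, bridge burning forbids exactly the steps back toward $i$. A relational path returns to the preceding class only at an entity with a many link, where another neighbor is available.

(3) Every step has exactly one candidate. Both semantics reject it exactly when it has been visited.

(4) A one-to-one path never backtracks, so its walks in $\tau$ are simple, and they give a perfect matching by (3). Two dependencies on the same edge give each effect two distinct causes by (2). If a path $P$ contains a many link, then $P$ or $\tilde P$ crosses it from the entity side, and there are at least two ways to continue at that step. ∎

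We use two groundings of $G$. The first, $\Gamma_\tau$, is the undirected ground graph of $\mathcal M$ on $\tau$. The second, $\Gamma_{\rm all}$, is the disjoint union of its undirected ground graphs on all completions. Clearly $\mathcal C(\Gamma_{\rm all})\subseteq\mathcal C(\Gamma_\tau)$.

Let $\mathcal M^H$ result from replacing $P.X\to[I_Y].Y$ by $\tilde P.Y\to[I_X].X$ wherever $H$ reverses $X\to Y$.

**Lemma 3.** *The RCMs equivalent to $\mathcal M$ are exactly the $\mathcal M^H$ with $H\in\mathcal C(\Gamma_{\rm all})$.*

*Proof.* By Lemma 2(1), two RCMs are equivalent if and only if their patterns agree on all completions. By Lemma 2(2), the RCMs that have the adjacencies of $\mathcal M$ on $\tau$ are the $\mathcal M^H$, and their ground graphs on $\tau$ are the $\Gamma_\tau^H$.

So we need only consider $H\in\mathcal C(\Gamma_\tau)$. By Lemma 2(4), such an $H$ reverses only one-to-one edges. By Lemma 2(3), these reversals change no adjacency on any completion. The ground graphs of $\mathcal M^H$ therefore make up $\Gamma_{\rm all}^H$, and the claim follows. ∎

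### The Unrolled Graph

The unrolled graph (Lee and Honavar 2016a) has the relational variables $P.X$ as vertices. It has an edge $P.X\to Q.Y$ when $P\in\mathsf{extend}(Q,D)$ for a dependency $D.X\to[I_Y].Y$. Here $\mathsf{extend}(Q,D)$ consists of the relational paths $Q^{1:|Q|-t}+D^{t:}$ for which $\tilde Q$ and $D$ agree in their first $t\geq1$ classes. RCD-Light determines the collider status of the *representative* unshielded triples, which are those of the form $\langle[I_X].X,\,Q.Y,\,R.Z\rangle$.

**Theorem 1.** *For every schema, the acyclic reorientations of $G$ that preserve the collider status of all representative unshielded triples form an interventional class. The procedure of Proposition 2 finds all their common orientations.*

*Proof.* The grounding $\Gamma_\tau$ is regular by Lemma 2(4). So it suffices to show that its open triples are the class triples of the representative unshielded triples.

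Let $j\in Q|_i$ and $l\in D|_j$ in $\tau$. If the paths from $j$ to $i$ and from $j$ to $l$ share $t$ items, the path from $i$ to $l$ has class sequence $Q^{1:|Q|-t}+D^{t:}$.

Every member of $\mathsf{extend}(Q,D)$ arises in this way from any such $i$ and $j$. Retrace $t-1$ steps from $j$, and then follow the rest of $D$ away from the path between $i$ and $j$. At most two neighbors must be avoided when leaving that path. If either has the required class, then validity of $D$ or of the extended path implies that we are at an entity with a many link, so there are three candidates.

Fix a base item, and call $j.X$ an *instance* of $P.X$ when $j$ is in the terminal set of $P$. Apply the above to $D$ and $\tilde D$. Two relational variables are adjacent exactly when some two of their instances are, and then every instance of either has a neighbor among the instances of the other. Since $[I_X].X$ has a single instance, the representative unshielded triples are the unshielded triples of $\Gamma_\tau$ seen from one end. ∎

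Theorem 1 is the class-level counterpart of the claim of Maier et al. (2013). It shows that Meek's fourth rule adds nothing once all representative triples are known. It does not settle the question for equivalence, which is finer even without one-to-one cycles.

**Example 1.** Join entity classes $E$ and $F$ by a one-to-one relationship $R$ and a many-to-many relationship $R'$. Take the dependencies
$$[F,R,E].X\to[F].Y,\qquad [F,R',E].Z\to[F].Y,\qquad [E,R,F,R',E].Z\to[E].X .$$
The edge $X\to Y$ is reversible for $\Gamma_\tau$. But if items $e$ and $f$ are joined by both relationships, then $e.X\to f.Y\leftarrow e.Z$ is unshielded. So this RCM is equivalent only to itself.

### A Trichotomy of Diagrams

A diagram *realizes* a set of DAGs if, for some choice of attribute classes, that set consists of the class dependency graphs of an equivalence class of RCMs.

**Theorem 2.**

- *(a) A diagram with no many link and no cycle realizes exactly the Markov equivalence classes of DAGs.*
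- *(b) A diagram with a many link and no one-to-one cycle realizes exactly the interventional classes.*
- *(c) A diagram with a one-to-one cycle realizes every interventional class. It also realizes a set that cannot be obtained from a Markov equivalence class by fixing the directions of some edges.*

*In cases (a) and (b), the procedure of Proposition 2, given the open triples of $\Gamma_{\rm all}$, finds all orientations common to the equivalence class.*

*Proof.* By Lemma 3, the realized sets are the sets $\mathcal C(\Gamma_{\rm all})$.

*(No one-to-one cycle.)* A one-to-one path is now a non-backtracking walk in a forest, so it repeats no item class. All its walks in a completion are therefore simple. By Lemma 2(3), one-to-one edges are matched in $\Gamma_{\rm all}$. All other edges are forked, as they already are on $\tau$. So $\Gamma_{\rm all}$ is regular, and Propositions 1 and 2 apply.

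In case (a), every completion is a covering of a tree, and hence a disjoint union of copies of the diagram. Thus $\Gamma_{\rm all}$ is a disjoint union of copies of $G$, and $\mathcal C(\Gamma_{\rm all})$ is the Markov equivalence class of $G$. Every DAG $G$ occurs, by placing all attributes on one item class.

*(Realizing an interventional class.)* In cases (b) and (c), some relational path $P$ with at least one hop leads from a class $I$ to itself. Take $[R,E,R]$ for a many link, or go once around a cycle.

Given $[G]_{\mathcal P}$, let $\mathcal K$ be the partition into sets connected by edges that are reversed in some member. Then $\mathcal K$ refines $\mathcal P$ and $[G]_{\mathcal P}=[G]_{\mathcal K}$. The proof of Lemma 1(1) uses only acyclicity and a common pattern. It therefore shows that the vertices of each $K\in\mathcal K$ have the same parents outside $K$.

Place all attributes on $I$. Give every edge $X\to Y$ the dependency $[I].X\to[I].Y$. If the edge joins different parts of $\mathcal K$, also give it $P.X\to[I].Y$.

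Edges between parts are then forked, and the attributes of a single item induce a copy of $G$. Hence $\mathcal C(\Gamma_{\rm all})\subseteq[G]_{\mathcal K}$. Conversely, let $H\in[G]_{\mathcal K}$. The vertices of a set $\{i.X:X\in K\}$ share their outside parents, and all edges leaving the set lie over edges between parts. Also, $H[K]$ has the pattern of $G[K]$. The three cases in the proof of Proposition 1, applied to these sets, give $H\in\mathcal C(\Gamma_{\rm all})$.

*(A one-to-one cycle.)* Let the cycle be $I_0,I_1,\dots,I_L=I_0$. Place $X$ and $Z$ on $I_0$ and $Y$ on $I_1$, with the dependencies
$$[I_1,I_0].X\to[I_1].Y,\qquad [I_L,\dots,I_1].Y\to[I_0].Z,\qquad [I_L,\dots,I_0].X\to[I_0].Z .$$
In a completion, let $i_0,\dots,i_L$ be the walk around the cycle from an item $i_0$. By Lemma 2(3), the vertices $i_0.X$, $i_1.Y$ and $i_L.Z$ form a connected component of the ground graph. It is a triangle if $i_L\ne i_0$, and an unshielded triple with middle $i_1.Y$ if $i_L=i_0$. The second case occurs: take one copy of the cycle, with new entities for any remaining participants.

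So $\langle X,Y,Z\rangle$ is the only open triple, up to reversal. The class consists of the four orders of the triangle in which $Y$ is not last. It contains $X,Y,Z$ and $Z,Y,X$, so no edge has a fixed direction. Yet the Markov equivalence class of a triangle has six members. ∎

## Counting Equivalent RCMs

In cases (a) and (b), Theorem 2 makes the algorithm of Wienöbst, Bannach, and Liśkiewicz (2023) applicable. In case (c), the constraints include fixed edges and shielded non-colliders, and arbitrary constraints of this form make counting #P-hard. We show that the relational constraints have enough symmetry to avoid this when the diagram and the hop bound are fixed.

We need a greedy test in the style of Dor and Tarsi (1992) and Lee and Honavar (2016b). Fixed edges, colliders and non-colliders can all be written as constraints on a linear order of the form "$Y$ is not the last element of $B$", where $Y\in B$. To satisfy such constraints, repeatedly remove an element $Y$ none of whose sets $B$ lies wholly among the remaining elements, and place it last among them. If a solution exists, its last remaining element always qualifies, so the procedure succeeds. Thus the open triples determine the reversible edges and the components in polynomial time.

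Say that $Y$ is *satisfied* by a set of parents if, for every open triple $\langle X,Y,Z\rangle$ of $\Gamma_{\rm all}$, the set contains both $X$ and $Z$ exactly when both are parents of $Y$ in $G$. Let $K$ range over the components for $\Gamma_\tau$. By Proposition 1,
$$|\mathcal C(\Gamma_{\rm all})|=\prod_K f(K),$$
where $f(K)$ counts the moral orientations of $G[K]$ in which every vertex is satisfied. Throughout, $\mathrm{Pa}(K)$ is included among the parents when satisfaction is checked.

### Reduction to Cliques

The following recursion is an inclusion–exclusion variant of clique-picking (Wienöbst, Bannach, and Liśkiewicz 2023). Sharma (2023) adapted clique-picking to fixed edges. Neighborhoods and cliques now refer to the chordal graph underlying $G[K]$.

Let $U\subseteq K$ be a connected set whose set $N(U)$ of outside neighbors is a clique. Direct all edges from $N(U)$ into $U$. Call an acyclic orientation of $U$ *admissible* if the parents in $K$ of each vertex of $U$ form a clique. Let $f(U)$ count the admissible orientations that satisfy all vertices of $U$. For $U=K$, this agrees with the definition above.

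For a clique $S$ with $N(U)\subsetneq S\subseteq N(U)\cup U$, we define three quantities.

- $\mathcal U(S)$ is the set of connected components of $U\setminus S$. Each $U'\in\mathcal U(S)$ has $N(U')\subseteq S$.
- $c(S)$ is the number of $U'\in\mathcal U(S)$ with $N(U')=S$.
- $g(N(U),S)$ is the number of orders of $S\setminus N(U)$ in which each vertex is satisfied by $N(U)$ together with its predecessors.

**Lemma 4.** *With the sum taken over all such cliques,*
$$f(U)=\sum_S\bigl(1-c(S)\bigr)\,g(N(U),S)\prod_{U'\in\mathcal U(S)}f(U').$$
*Only maximal cliques and minimal separators of $G[K]$ contribute.*

*Proof.* Call $S$ *initial* for an orientation if no edge points from $U\setminus S$ into $S$. An admissible orientation for which $S$ is initial amounts to an order of $S\setminus N(U)$ and an admissible orientation of each $U'\in\mathcal U(S)$. So it suffices to prove that $\sum(1-c(S))=1$, where the sum is over the initial cliques of any one admissible orientation.

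By (F2), the orientation has a unique source $s$ in $U$. If $p\in N(U)$ is adjacent to $u\in U$ and $u'\to u$ within $U$, then $p$ is adjacent to $u'$, since both are parents of $u$. Following parents back to $s$ shows that $s$ is adjacent to all of $N(U)$.

Thus $N(U)\cup\{s\}$ is initial, and every initial clique contains it. Deleting the last vertex of any other initial clique leaves an initial clique. The initial cliques therefore form a rooted tree.

The children of $S$ in this tree are the sets $S\cup\{v\}$, where $v$ is adjacent to all of $S$ and has no parent in $U\setminus S$. By the argument about sources, applied to each $U'$, these $v$ are exactly the sources of the components with $N(U')=S$. So $S$ has $c(S)$ children. The sum is the number of vertices of the tree minus its number of edges, which is $1$.

Any vertex adjacent to all of $S$ lies in a component counted by $c(S)$. So $c(S)=0$ makes $S$ a maximal clique. If $c(S)\ge2$, two components have neighborhood $S$, which makes $S$ a minimal separator. ∎

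### Counting within a Clique

Let $h$ bound the number of hops in a dependency. Let $k$ be the largest number of one-to-one paths with at most $h$ hops that start at a common item class.

**Lemma 5.** *Given the open triples of $\Gamma_{\rm all}$, each $g(N,S)$ can be computed in time $n^{O(k)}$ times a polynomial in the size of $\mathcal M$.*

*Proof.* Call the orders counted by $g(N,S)$ *valid*, and regard $N\cup\mathrm{Pa}(K)$ as preceding them. A triple with an end outside $S^+=S\cup\mathrm{Pa}(K)$ is a non-collider in every order, so it can be checked in advance. The remaining relevant triples lie in $S^+$ and have their middle in $S\setminus N$. The greedy test either finds a valid order $\rho$ or shows that $g(N,S)=0$.

Fix a sheet of $\Gamma_\tau$ over $K$. The *place* of $X\in S$ is the item that carries its vertex in this sheet. By Lemmas 1 and 2(4), all edges of $G[K]$ are one-to-one. Since $S$ is a clique, it occupies at most $k$ places. Two attributes of $S$ share a place exactly when their dependency has no hops.

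Let $X,X'\in S\setminus N$ share a place. By Lemma 1, their vertices in the sheet have the same neighbors over each other class $Y\in S^+$. By Lemma 2(2), their dependencies with $Y$ have the same paths, read from $I_X$. These dependencies either all point into $K$ or are one-to-one. Hence, in every completion, $i.X$ and $i.X'$ are adjacent and have the same other neighbors over $S^+$.

It follows that exchanging $X$ and $X'$ preserves the openness of relevant triples. Moreover, no relevant open triple contains both. This is immediate if one of them is the middle. If the middle is $Y\in S$, a vertex adjacent to $i.X$ and $j.X'$ is also adjacent to $j.X$. Since $X-Y$ is one-to-one, $i=j$, and the triple is shielded.

Call $X$ and $X'$ *twins* if they share a place and each precedes the other in some valid order. All valid orders agree on which relevant open triples are colliders. We claim that exchanging twins preserves this status.

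- If $\langle X,Y,Z\rangle$ were a collider and $\langle X',Y,Z\rangle$ were not, every valid order would put $X$ before $Y$ and $Y$ before $X'$.
- If $\langle Y,X,Z\rangle$ were a collider and $\langle Y,X',Z\rangle$ were not, every valid order would put the later of $Y,Z$ after $X'$ and before $X$.

Both cases contradict the definition of twins, as do the cases with $X$ and $X'$ interchanged.

So two attributes with a common place are twins exactly when their transposition preserves the set of valid orders. Twins therefore form equivalence classes, and they can be recognized by trying the transposition on $\rho$. Attributes that share a place but are not twins have the same relative order in all valid orders. Consequently, $g(N,S)$ is the product of the factorials of the twin class sizes, times the number of valid orders that agree with $\rho$ within each place.

A prefix of such an order is determined, as a set, by how many attributes it takes from each place. This set also determines whether the next attribute is satisfied. Dynamic programming over at most $(n+1)^k$ states gives the number. ∎

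**Theorem 3.** *Given $\mathcal M$ and the open triples of $\Gamma_{\rm all}$, the RCMs equivalent to $\mathcal M$ can be counted in polynomial time if the diagram has no one-to-one cycle. For any diagram, they can be counted in time $n^{O(k)}$ times a polynomial in the size of $\mathcal M$. For every fixed diagram and hop bound, they can be counted in polynomial time from $\mathcal M$ alone. The same bounds hold in expectation for uniform sampling.*

*Proof.* Compute the open triples of $\Gamma_\tau$ with $\mathsf{extend}$, find its components, and evaluate Lemma 4 with memoization. Each recursive argument is a connected component of $K\setminus S$ for a maximal clique or minimal separator $S$. By (F3), there are at most $2n^2$ such arguments, each with at most $2n$ terms. Lemma 5 gives the general bound.

Without one-to-one cycles, use the components for $\Gamma_{\rm all}$ instead. By Proposition 1, all their moral orientations count, so the recursion applies with $g(N,S)=|S\setminus N|!$.

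Whether a triple is open depends only on the item classes of its attributes and the dependencies among them. For a fixed diagram and hop bound, there are finitely many such configurations, and a table of them can be built into the algorithm. The number $k$ is then constant as well.

To sample, choose the source $s$ of $U$ among the vertices adjacent to all of $N(U)$. With $S=N(U)\cup\{s\}$, give it probability $g(N(U),S)\prod_{U'\in\mathcal U(S)}f(U')/f(U)$. Then recurse on each $U'$. Lemma 4 supplies every value of $f$ that is needed. ∎

## Summary and Discussion

Without one-to-one cycles, relational structure narrows a Markov equivalence class exactly as some family of experiments would. Once the diagram has a many link, every such family can be imitated. Graphical methods for interventional classes therefore carry over to these RCMs. A one-to-one cycle always permits classes of a different kind, but these can still be counted and sampled in polynomial time for a fixed diagram and hop bound.

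Our results concern ground graph patterns and say nothing about errors of tests on finite data. We do not give a procedure that finds the open triples under bridge burning semantics: Theorem 3 takes them as input or uses the existence of a finite table. We also leave open whether counting remains polynomial when one-to-one cycles are present and the hop bound grows.

## Appendix

*Proof of Proposition 2.* Each step is sound for $\mathcal C(\Gamma)$. In R3, for instance, $Z$ precedes one of $W,W'$, and both precede $Y$. By Proposition 1 and (F3), the irreversible edges are those between components. Number the components so that these edges point upward.

Suppose that some such edge $Z\to Y$ remains unoriented. Choose it with the component $K_Y$ of $Y$ as low as possible, and then with $K_Z$ as high as possible. Forked edges are oriented at the start, so this edge is matched. Let $z\to y$ be any edge over it, with sheets $T_z$ and $T_y$.

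*(i) Every parent $w\notin T_z$ of $z$ is a parent of $y$.* The edge $W\to Z$ below $w\to z$ is oriented, by the choice of $K_Y$. If $w$ and $y$ were non-adjacent, R1 would orient $Z\to Y$. So they are adjacent, and $w\to y$ by acyclicity.

*(ii) Every parent $w\notin T_y\cup\{z\}$ of $y$ is adjacent to $z$, and it is in $T_z$ or is a parent of $z$.* If $w$ and $z$ were non-adjacent, $\langle W,Y,Z\rangle$ would be an open collider. Suppose that $w\notin T_z$ and $z\to w$. By Lemma 1(2), $K_W$ lies strictly between $K_Z$ and $K_Y$. So $Z\to W$ and $W\to Y$ are both oriented, and R2 would orient $Z\to Y$.

*(iii) The set $N$ of parents of $Y$ in $K_Z$ is a clique, and the parents of $y$ over $K_Z$ are the vertices of $T_z$ over $N$.* Let $W\in N\setminus\{Z\}$. Statement (ii) holds for every edge over $Z\to Y$. Together with Lemma 1, it shows that each edge over $W\to Y$ starts in the sheet of the $Z$-partner of its head, and that $W$ is adjacent to $Z$. So $W\to Y$ is not forked, and it is therefore matched. This gives the second claim. If $W,W'\in N$ were non-adjacent, $\langle W,Y,W'\rangle$ would be an open collider. Since $G[K_Z]$ is moral, $\langle W,Z,W'\rangle$ would be an open non-collider, and R3 would orient $Z\to Y$.

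By Proposition 1 and (F3), some $H\in\mathcal C(\Gamma)$ starts $K_Y$ with $Y$, and starts $K_Z$ with $N$, placing $Z$ last within $N$. By (i)–(iii), every edge $z\to y$ over $Z\to Y$ satisfies $\mathrm{Pa}(y)=\mathrm{Pa}(z)\cup\{z\}$ in $\Gamma^H$. That is, it is *covered* in the sense of Chickering (1995).

Since $Z\to Y$ is matched, it is covered in $H$ as well, so reversing it preserves acyclicity. Every ground collider that the reversal creates or destroys is shielded. Hence $Z\to Y$ is reversible, a contradiction. ∎
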